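# Worst-Case Alignment of Nearly Equivalent Bounded Distributions in Time exp(d^{1+o(1)}), with Applications to Testing in Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Two sites supply unpaired samples in $\mathbb R^d$. We wish to test whether an unknown orthogonal or affine map carries one population to the other, and to find such a map. The minimal MMD approach minimizes a Gaussian kernel distance over about $d^2$ parameters. We show that, already for orthogonal maps, computing this minimum to inverse polynomial accuracy is impossible in time $2^{o(d^2)}$ under the randomized exponential time hypothesis. Our main result is that testing and alignment escape this barrier. Assume the target lies in a ball whose radius is a constant multiple of the bandwidth. For affine maps, assume also that its smallest covariance eigenvalue is at least inverse polynomial in $d$. Then quasi-polynomially many samples and time $\exp(d^{1+o(1)})$ suffice to distinguish exact equivalence from inverse polynomial separation, and to find an approximate alignment in the first case. No genericity, identifiability or starting point is needed. The underlying theorem approximately solves noisy orthogonal isomorphism of arbitrary tensors of any fixed order in time $\exp(d\,\mathrm{polylog}\,d)$, for quasi-polynomially small noise and inverse polynomial accuracy.

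## 1 Introduction

Before data from two sites are pooled, one should check that their differences can be explained by the instruments. Zhou et al. [1] turned this check into a hypothesis test. The null states that transformations from a given class make the two distributions equal. The statistic is the maximum mean discrepancy (MMD), minimized over the class. Their guarantees concern the global minimizer of a non-convex objective. To find it, they suggest local search from a good initial point, or a hierarchy of convex relaxations for which no running time bound is given.

This leaves open how much computation the test needs when nothing is known about the shape of the distributions.

**A Motivating Example.** Suppose two sites record $d$ biomarkers and the instruments mix them linearly. Matching means and covariances is easy, but it leaves an orthogonal matrix undetermined. Searching a net of such matrices takes time $\exp(\tilde O(d^2))$. Spectral shortcuts need eigenvalue gaps, which symmetric or nearly symmetric populations lack. Guessing corresponding points is not an option, because the sites recruit different people. We show that only $d^{1+o(1)}$ bits need to be guessed, and that linear algebra supplies the rest.

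Our **contributions** are the following.

**a)** We give a worst-case algorithm that aligns nearly equivalent tensors under the orthogonal group. For fixed order and inverse polynomial accuracy, its exponent is nearly linear in $d$.

**b)** For bounded data, we obtain an algorithm of time $\exp(d^{1+o(1)})$ that makes the Gaussian MMD inverse polynomially small whenever its minimum is quasi-polynomially small. It covers orthogonal maps and, under a covariance condition, affine maps.

**c)** Under the same assumptions we obtain a test with prescribed level and power from quasi-polynomially many samples.

**d)** Under the randomized exponential time hypothesis, we prove that the minimal MMD statistic over orthogonal maps requires an exponent of order $d^2$.

## 2 Background

We measure lengths in units of the bandwidth, so the kernel is $\mathcal K(x,y)=e^{-|x-y|^2/2}$. With $\mathcal H$ its reproducing kernel Hilbert space [2],
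$$\mathrm{MMD}(P,Q)=\|\mathbb E_P\mathcal K(x,\cdot)-\mathbb E_Q\mathcal K(y,\cdot)\|_{\mathcal H}.$$
We write $hP$ for the image of $P$ under $h$. For matrices and tensors, $\|\cdot\|$ is the Frobenius norm. The operator and nuclear norms are $\|\cdot\|_{op}$ and $\|\cdot\|_1$. A matrix $O$ acts on a tensor of order $j$ by $O\cdot T=O^{\otimes j}T$. Inputs are rational, and running times count bit operations.

### 2.1 Related Work

The first group of related methods minimizes a kernel distance directly. Joshi et al. [4] search over a discretized set of rigid motions. Vega and Greiner [5] reduce a linear domain shift to MMD minimization over orthogonal matrices. Alon et al. [6] prove that the MMD landscape is benign in certain Gaussian models. The relaxations proposed in [1] come from [3].

A second group uses hidden correspondences between points. Exactly congruent rational point sets can be matched in time $d^{O(d)}$ times a polynomial [8]. Niu, Schramm and Xu [7] match correlated Gaussian point clouds in polynomial time. Independent samples have no such correspondence.

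A third group studies tensor isomorphism; see [9] for the orthogonal version. Over a field with $q$ elements, Li and Qiao [10] guess the images of a few vectors and obtain time $q^{O(d)}$ for random inputs. In the worst case, Sun [11] lowered the exponent below $d^2$, and Ivanyos et al. [12] reached $q^{\tilde O(d^{3/2})}$ for order three. These are exact algorithms over finite fields. For noisy real tensors, and for the Gaussian MMD at arbitrary inverse polynomial accuracy, we know of no earlier worst-case bound with exponent $o(d^2)$.

*Overview:* From [10, 11, 12] we take the plan of guessing a few vectors and treating low-rank parts separately. Lemma A.1 is an entropy version, for linear spans, of the cube-doubling argument of Babai and Szemerédi [13]. The removal of low-rank parts follows the energy argument of weak regularity [14]. Lemma A.2 is a noise-tolerant form of module isomorphism [20], and its proof uses the characteristic function of a contraction [15].

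## 3 Model

Let $\mathcal G$ be either the orthogonal maps or the affine maps of $\mathbb R^d$. Fix constants $R,c\ge1$. We assume the following about the target distribution $Q$.

**(A1)** $Q$ is supported in the ball $\{|y|\le R\}$.

**(A2)** If $\mathcal G$ is the affine class, then $\mathrm{Cov}(Q)\succeq d^{-c}I$.

Assumption (A1) holds after centering when the bandwidth is proportional to the diameter of the data. For a source distribution $P$, the minimal MMD is
$$\mathcal M(P,Q)=\inf\{\mathrm{MMD}(hP,Q):\ h\in\mathcal G,\ hP\text{ is supported in }\{|y|\le R\}\}.$$
We aim at accuracy $\varepsilon=d^{-c}$. This is a natural scale, since the MMD between different distributions often decays polynomially with dimension [16].

### 3.1 The test

We compare the following hypotheses.

$\mathbf H_0$: $hP=Q$ for some $h\in\mathcal G$.

$\mathbf H_A$: $\mathrm{MMD}(hP,Q)\ge\varepsilon$ for every $h\in\mathcal G$.

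Applying a second, invertible member of $\mathcal G$ to the target, as in [1], gives the same null.

Split each sample in half. On the first halves, run the algorithm of Theorem 4.2, with $c+1$ in place of $c$, to obtain $\hat h$. On the second halves, compute the empirical MMD between the transformed source and the target. Reject if it exceeds $\varepsilon/2$.

## 4 Guarantees

All proofs are in the appendix.

### 4.1 Estimation

**Theorem 4.1 (Tensor alignment).** *There are absolute constants $C_0,C_1$ with the following property. For $d\ge2$, $k\ge1$ and $0<\epsilon<1/2$, put*
$$J=\lceil\log_2d\rceil,\qquad \ell=C_0+k+J+\lceil\log_2(1/\epsilon)\rceil,\qquad \Gamma=\Big(2^k\tbinom{k+J}{k}\ell\Big)^{C_1}.$$
*Let $T_j,T_j'\in(\mathbb R^d)^{\otimes j}$, $1\le j\le k$, have norm at most one. Suppose some orthogonal $O$ satisfies $\max_j\|O\cdot T_j-T_j'\|\le2^{-\ell^8}$. Then a randomized algorithm finds, with probability at least $1/2$, an orthogonal $Z$ with*
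$$\max_j\|Z\cdot T_j-T_j'\|\le\epsilon .$$
*After reading the input, it takes time $\exp(d\,\Gamma)$.*

*Remarks:* For fixed $k$, the time is $\exp(d\,\mathrm{polylog}(d/\epsilon))$. This covers orthogonal alignment under polynomial kernels, whose MMD is a weighted distance between moment tensors. The tensors may have any symmetry group, so $Z$ need not be near $O$. Up to logarithms in the exponent, the cost is that of trying all permutations of the coordinates.

**Theorem 4.2 (Gaussian MMD alignment).** *There is $C=C(R,c)$ such that the following holds for all large $d$. Let $P,Q$ be empirical distributions, with $Q$ satisfying (A1) and (A2). If*
$$\mathcal M(P,Q)\le\exp(-(\log d)^C),$$
*then a randomized algorithm finds, with probability at least $1-\alpha$, a map $\hat h\in\mathcal G$ with $\mathrm{MMD}(\hat hP,Q)\le d^{-c}$. On every input, it returns a member of $\mathcal G$ in time $\exp(d^{1+o(1)})$ times a polynomial in the input length and $\log(1/\alpha)$.*

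### 4.2 Level and power

**Theorem 4.3 (Hypothesis testing).** *There is $C'=C'(R,c)$ such that the following holds for all large $d$. Let $Q$ satisfy (A1) and (A2). Take independent i.i.d. samples from $P$ and $Q$, each of size at least $\exp((\log d)^{C'})\log(2/\alpha)$.*

*(a) Under $\mathbf H_0$, with probability at least $1-\alpha$, the test accepts and $\mathrm{MMD}(\hat hP,Q)\le\varepsilon/4$.*

*(b) Under $\mathbf H_A$, with probability at least $1-\alpha$, the test rejects.*

*The running time is as in Theorem 4.2.*

*Remarks:* The saving in time is paid for in samples, since exhaustive search needs only polynomially many. Both the level and the power are guaranteed only at the stated sample size. The exponents are large, and we do not claim that the procedure is practical.

### 4.3 Optimization lower bounds

The randomized exponential time hypothesis (ETH) states that 3-SAT in $N$ variables has no bounded-error algorithm of time $2^{\delta N}$, for some $\delta>0$.

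**Theorem 4.4 (The statistic is harder than the test).** *Assume randomized ETH. There is a constant $c$ for which no bounded-error algorithm of time $2^{o(d^2)}$ estimates*
$$\min_{O\text{ orthogonal}}\mathrm{MMD}(OP,Q)$$
*within $d^{-c}$, given empirical distributions of $d^{O(1)}$ points in the unit ball.*

*Remarks:* The bound applies to any way of computing the statistic, including convex hierarchies. It is compatible with Theorem 4.2 because a test does not need to know how far from zero a nonzero minimum is.

## 5 Conclusions

For bounded data and quasi-polynomially many samples, orthogonal distortions, and affine ones with a well-conditioned target, can be tested for and removed in time $\exp(d^{1+o(1)})$. Under randomized ETH, a general-purpose minimizer of the MMD cannot match this. It remains open whether polynomially many samples suffice at this running time, and whether the exponent can be made sublinear in $d$.

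# Appendix

## A Preparatory Results

We use two known facts.

**(F1)** [17] Let $\rho,\sigma$ be positive semidefinite with trace one, and let $S(\rho)=-\mathrm{tr}\,\rho\log\rho$. The quantum Pinsker and Powers–Størmer inequalities give
$$S\big(\tfrac{\rho+\sigma}2\big)-\tfrac{S(\rho)+S(\sigma)}2\ge\tfrac18\|\rho-\sigma\|_1^2,\qquad \|\sqrt\rho-\sqrt\sigma\|^2\le\|\rho-\sigma\|_1 .$$

**(F2)** [18, Theorem 2] Let the columns of $F,\hat F$ be the top $r$ orthonormal eigenvectors of symmetric matrices $A,\hat A$. If $\lambda_r(A)>\lambda_{r+1}(A)$, some orthogonal $\Omega$ satisfies
$$\|\hat F\Omega-F\|\le2^{3/2}\|\hat A-A\|/(\lambda_r(A)-\lambda_{r+1}(A)).$$

The first lemma says that products of logarithmically many samples of a random orthogonal matrix nearly span a fresh sample, whatever its law.

**Lemma A.1.** *Let $U,U_1,U_2,\dots$ be i.i.d. orthogonal $D\times D$ matrices, with $D\ge2$, and let $0<\xi<1$. For $u\in\{0,1\}^t$ put $U_u=U_t^{u_t}\cdots U_1^{u_1}$. Let $\mathcal B_t$ be the linear map whose $4^t$ columns are the matrices $2^{-t}U_uU_v^\top$. There are a nonrandom $t\le\lceil16\xi^{-2}\log D\rceil$ and a random vector $z$ with*
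$$|z|\le18D/\xi^2,\qquad \mathbb E\|U-\mathcal B_tz\|^2\le\xi D .$$

*Proof.* Work in the $D^2$-dimensional Euclidean space of matrices, and let $\Lambda_Y$ be left multiplication by $Y$. Let $\rho_t$ be the average over $u\in\{0,1\}^t$ of the orthogonal projection onto the line through $U_u$. Then
$$\rho_{t+1}=\tfrac12\big(\rho_t+\Lambda_{U_{t+1}}\rho_t\Lambda_{U_{t+1}}^\top\big),\qquad 0\le S(\rho_t)\le2\log D .$$
Sum the first inequality of (F1) over $t$. For some $t$ in the stated range, $\rho=\rho_t$ satisfies $\mathbb E\|\rho-\Lambda_U\rho\Lambda_U^\top\|_1\le\xi$. Define the nonnegative quadratic form
$$q(Y)=\|\rho^{1/4}\Lambda_Y\rho^{1/4}\|^2=\mathrm{tr}(\sqrt\rho\,\Lambda_Y\sqrt\rho\,\Lambda_Y^\top).$$
The second inequality of (F1) gives $\mathbb E\,q(U)\ge1-\xi/2$.

Write $\mathcal B=\mathcal B_t$. Since each $U_u$ is orthogonal,
$$\|\Lambda_Y\sqrt\rho\|^2=\|\sqrt\rho\Lambda_Y\|^2=\|Y\|^2/D,\qquad \|\sqrt\rho\Lambda_Y\sqrt\rho\|=|\mathcal B^\top Y|/D.$$
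Also $\|\Lambda_Y\|=\sqrt D\|Y\|$. Two applications of Cauchy–Schwarz give
$$q(Y)\le\|Y\|^2/D,\qquad q(Y)\le|\mathcal B^\top Y|\,\|Y\|/\sqrt D. \tag{1}$$

Take $\tau=\xi^2/(36\sqrt D)$, $z=\mathcal B^\top(\mathcal B\mathcal B^\top+\tau^2)^{-1}U$ and $Y=U-\mathcal Bz$. The singular value decomposition of $\mathcal B$ shows that
$$|z|\le\sqrt D/(2\tau),\qquad |\mathcal B^\top Y|\le\tau\sqrt D,\qquad \|Y\|^2+\|U-Y\|^2\le D.$$
By (1) and the triangle inequality for $\sqrt q$,
$$\sqrt{q(U)}\le\sqrt{1-\|Y\|^2/D}+\xi/6.$$
Hence $\|Y\|^2/D\le1-q(U)+\xi/2$. Take expectations. ∎

The next lemma solves the alignment problem for lists of matrices.

**Lemma A.2.** *Fix a decomposition of $\mathbb R^D$ into coordinate blocks, with $D\ge2$. Let $(M_\nu,M_\nu')$ be a list of pairs of real $D\times D$ matrices that is permuted by transposing both members of each pair. Put*
$$e(X)^2=\sum_\nu\|XM_\nu-M_\nu'X\|^2 .$$
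*Suppose $e(O)\le\eta$ for a block-diagonal orthogonal $O$. Given $\eta>0$, a polynomial-time algorithm finds, with probability at least $D^{-O(\log D)}$, a block-diagonal orthogonal $Z$ with $e(Z)\le D^{O(\log D)}\eta$.*

*Proof.* All maps below are block-diagonal. Consider a source copy of $\mathbb R^D$ carrying the $M_\nu$ and a target copy carrying the $M'_\nu$. Define $e$ in the same way for real or complex maps between any two copies. It is a seminorm that vanishes on the identity of each copy, and
$$e(X^*)=e(X),\quad e(XY)\le e(X)\|Y\|_{op}+\|X\|_{op}e(Y),\quad e(X^{-1})\le\|X^{-1}\|_{op}^2e(X). \tag{2}$$
If an odd $\lambda$-Lipschitz function $\varphi$ is applied to the singular values of $X$, then
$$e(\varphi(X))\le\lambda\,e(X). \tag{3}$$
To see this, write the commutators of $\left(\begin{smallmatrix}0&X^*\\X&0\end{smallmatrix}\right)$ with $M_\nu\oplus M'_\nu$ in an eigenbasis of the former matrix.

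We maintain a real partial isometry $V$ from source to target and a known bound $\eta_V\ge\max(e(V),\eta)$. Initially $V=0$. Let $\Pi=I-V^\top V$ and $\Pi'=I-VV^\top$ have rank $r>0$. One step will halve $r$.

*A completion exists.* Let $A=O^\top V$ and $\Pi''=I-AA^\top=O^\top\Pi'O$. For complex $\zeta$ with $1-|\zeta|^2=1/(2D)$, put
$$\Theta=\Pi(I-\zeta A)^{-1}\Pi''.$$
Take $x\in\mathrm{ran}\,\Pi''$ and $y=(I-\zeta A)^{-1}x$. The sum $y=x+\zeta Ay$ is orthogonal, and $|y|^2=|\Pi y|^2+|Ay|^2$. Therefore
$$|\Theta x|^2=|x|^2-|Ay|^2/(2D).$$
The average of $\|A(I-\zeta A)^{-1}\Pi''\|^2$ over $\arg\zeta$ is at most
$$\sum_{i\ge1}\|A^i\Pi''\|^2=\sum_{i\ge1}\big(\|A^i\|^2-\|A^{i+1}\|^2\big)\le D.$$
So for some $\zeta$, the map $Y_0=O\Theta^*:\mathrm{ran}\,\Pi\to\mathrm{ran}\,\Pi'$ has all singular values in $[2^{-1/2},1]$. By (2), $e(Y_0)\le\eta':=C_2D^2\eta_V$ for an absolute constant $C_2$.

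Compute determinants in real orthonormal bases of these two ranges. The maximum principle gives $|\det(Y_0+w\overline{Y_0})|\ge|\det Y_0|$ for some $|w|=1$. So the real part $Y$ of a suitable unimodular multiple of $Y_0$ satisfies
$$Y=\Pi'Y\Pi,\qquad\|Y\|_{op}\le1,\qquad e(Y)\le\eta',\qquad|\det Y|\ge8^{-r/2}.$$

*Half of a completion can be found.* Write $e(X)=\|\mathcal LX\|$ and $\Sigma=(I+\mathcal L^\top\mathcal L/\eta'^2)^{-1}$. Draw a standard Gaussian block-diagonal matrix $G$ and set
$$X=\Pi'\,\Sigma^{1/2}(G)\,\Pi .$$
With probability at least $3/4$ we have $\|G\|\le2D$. Then $\|X\|_{op}\le2D$ and $e(X)\le D^{O(1)}\eta_V$.

The matrix $G_0=\Sigma^{-1/2}(Y)$ has $\|G_0\|^2\le D+1$. Let $\chi$ be the standard normal coordinate of $G$ along $G_0$, and condition on the other coordinates. Then $\det X$ is a polynomial of degree $r$ in $\chi$, with leading coefficient $\|G_0\|^{-r}\det Y$. Every complex $w$ satisfies $\mathbb E\max(0,-\log|\chi-w|)\le1$. Factor the polynomial and apply Markov's inequality. With probability at least $3/4$,
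$$|\det X|\ge(c_1/\sqrt D)^r$$
for an absolute constant $c_1\in(0,1)$.

On both events, at least $r/2$ singular values of $X$ are at least $\sigma=c_1^2/(4D^2)$. Divide $[\sigma/2,\sigma]$ into $D+1$ equal intervals. One has no singular value in its interior, and we guess it. On $[0,\infty)$, let $\varphi$ be $0$ below this interval, $1$ above it and linear on it. Then $V+\varphi(X)$ is a partial isometry of corank at most $r/2$. By (3), we may take $D^{O(1)}\eta_V$ as its bound.

After $O(\log D)$ steps, $V$ is orthogonal. Given the guesses and $\|G\|\le 2D$, each operation is Lipschitz with a constant whose logarithm is polynomial in the input length. Polynomially many digits therefore suffice. Finally, round each block to a product of rational reflections. ∎

**Lemma A.3.** *Let $\Delta_j=\mathbb E_Px^{\otimes j}-\mathbb E_Qy^{\otimes j}$, where $P$ has bounded support and $Q$ satisfies (A1).*

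*(a) For even $k\ge 2$,*
$$\mathrm{MMD}(P,Q)\le\sum_{j=1}^k(d+2k)^{j/2}\|\Delta_j\|+\frac{2(\sqrt2R)^k}{\sqrt{k!}} .$$

*(b) If $P$ also satisfies (A1), then for all $j,t\ge1$,*
$$\|\Delta_j\|\le\sqrt{2(j+2t)!\,d^t}\;\mathrm{MMD}(P,Q)+2R^j\frac{(R^2/2)^t}{t!} .$$

*Proof.* (a) The MMD is the $L^2$ distance between the characteristic functions under $\omega\sim N(0,I)$. Taylor's theorem bounds their difference at $\omega$ by
$$\sum_{j\le k}|\omega|^j\|\Delta_j\|+2\,\mathbb E_Q\langle\omega,y\rangle^k/k!.$$
Now use $\mathbb E|\omega|^{2j}\le(d+2k)^j$ and $\mathbb E\langle\omega,y\rangle^{2k}\le2^kk!R^{2k}$.

(b) For a unit tensor $A$, let
$$f(x)=\langle A,x^{\otimes j}\rangle\, e^{-|x|^2/2}\sum_{u<t}\frac{(|x|^2/2)^u}{u!}.$$
On the ball, $f$ is within $R^j(R^2/2)^t/t!$ of $\langle A,x^{\otimes j}\rangle$. The feature map $x\mapsto e^{-|x|^2/2}(x^{\otimes i}/\sqrt{i!})_{i\ge0}$ gives
$$\|f\|_{\mathcal H}^2\le\sum_{u<t}(j+2u)!\,d^u4^{-u}\le2(j+2t)!\,d^t.$$
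Apply $|\mathbb E_Pf-\mathbb E_Qf|\le\|f\|_{\mathcal H}\,\mathrm{MMD}(P,Q)$ and maximize over $A$. ∎

## B Proof of Theorem 4.1

We first break the tensors $T_j$ into vectors and matrices whose approximate symmetries are also approximate symmetries of the $T_j$. We then show that this decomposition can be reproduced from a rotated, noisy copy by guessing few bits. Lemma A.2 finishes the proof. All implied constants in this section are absolute and independent of $C_0$.

### B.1 Arrays

We maintain Euclidean spaces $W_0,\dots,W_J$. Here $W_J=\mathbb R^d$, and the others start at $\{0\}$. Spaces grow by orthogonal direct sums, and existing tensors are then extended by zero. We will ensure that
$$W_0=\{0\},\qquad\dim W_j\le2^j. \tag{4}$$

An *array* of *type* $j_1\ge\dots\ge j_p\ge1$, where $p\le k$, is an element of
$$W_{j_1}\otimes\dots\otimes W_{j_p}\otimes\mathbb R^L$$
for some $L$. The factors are its *legs*, and the last is the *label leg*. Its *weight* is $\sum_i j_i\le kJ$. It is *terminal* if $p\le2$. There are $\mathcal N=\binom{k+J}k$ types.

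A *frame* $g=(g_j)$ consists of one orthogonal map on each $W_j$. It acts on all legs except the label leg. Put
$$K=4\cdot8^k\mathcal N\ell^4 .$$
Both $K$ and $d$ are at most $2^{O(\ell)}$.

### B.2 One round

**Lemma B.1.** *Assume (4), and let $T$ be a non-terminal array with $\|T\|\le1$. The randomized construction below gives*
$$T=\sum_\nu F_\nu G_\nu+E .$$
*There are at most $2^k$ terms. Each is a contraction of two arrays, over a leg $W_j$ or over a label index. Moreover:*

1. *Each factor has norm at most $2^{O(\ell)}$, and is terminal or has smaller weight than $T$.*
2. *For $1\le j\le J$, the dimension of $W_{j-1}$ grows by at most $8^k2^j/K$.*
3. *With probability at least $3/4$, $\|E\|\le1/2$.*

*Proof.* Let $a=2^{j_1}$ and $b=2^{j_2}$, so that $b\le a\le2d$. A *cut* is a set $S$ of legs that contains leg 1 but not leg 2. It may contain the label leg. There are at most $2^{k-1}$ cuts. Write $X^{(S)}$ for an array $X$ viewed as a matrix with rows indexed by the legs in $S$. Put
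$$j_S=\begin{cases}j_1&S=\{1\},\\ j_2&\text{otherwise,}\end{cases}\qquad \tau_S^2=K/2^{j_S}.$$

**Step 1: clip large singular values.** Start with $X=T$ and all $T_S=0$. While some cut has $\|X^{(S)}\|_{op}>2\tau_S$, replace each singular value $\sigma$ of $X^{(S)}$ by $\min(\sigma,\tau_S)$, and add the removed part to $T_S$.

Each clipping lowers $\|X\|^2$ by at least $3\tau_S^2$, so there are at most $d$ clippings. It also lowers $\|X\|^2$ by at least $2\tau_S$ times the nuclear norm removed. Calling the final array $T_\circ$, we have
$$T=T_\circ+\sum_ST_S,\quad\|T_\circ\|\le1,\quad\|T_\circ^{(S)}\|_{op}\le2\tau_S,\quad\|T_S^{(S)}\|_1\le\frac1{2\tau_S}. \tag{5}$$

**Step 2: factor the clipped parts.** Let $s=4^{-k-1}\tau_S$. By (5), at most $2\cdot4^k2^{j_S}/K\le d$ singular values of $T_S^{(S)}$ exceed $s$. So $[s,2s]$ contains an open interval of length $s/(d+1)$ with no singular value. Let $r_S$ be the number of singular values above it, and let the columns of $F_S$ be the corresponding left singular vectors. Put $G_S=F_S^\top T_S^{(S)}$. If $r_S=0$, omit the term. The discarded singular values are at most $2s$, so
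$$\|T_S-F_SG_S\|^2\le2s/(2\tau_S)=4^{-k-1}.$$
The norms of these errors sum to at most $1/4$.

Append a new summand $\mathbb R^{r_S}$ to $W_{j_S-1}$, and regard the index shared by $F_S$ and $G_S$ as a leg in that space. Summing over cuts gives property 2.

The array $G_S$ loses leg 1 and gains a leg of smaller level, so its weight drops. If $S\ne\{1\}$, then $F_S$ loses leg 2 and gains a leg of level $j_2-1$, so its weight drops too. If $S=\{1\}$, then $F_S$ is terminal. Neither array has more than $p$ non-label legs.

**Step 3: sample the remaining part.** Choose independent vectors of uniform signs in legs $3,\dots,p$ and in the label leg. Call this tuple $\omega$. Contracting $T_\circ$ with $\omega$ gives a matrix $M(\omega)\in W_{j_1}\otimes W_{j_2}$. We claim that
$$\mathbb E\,\mathrm{tr}(MM^\top)^2\le3^{k-1}\cdot4K/b. \tag{6}$$

For a nonnegative quartic form $f$, the Gaussian expectation exceeds the sign expectation by $2\sum_if(e_i)\ge0$. We may therefore replace the signs by Gaussians, one leg at a time. Wick's formula then gives $3^{p-1}$ terms. In each term, every leg pairs up four copies of $T_\circ$ in one of three ways, and legs 1 and 2 use different pairings. The legs paired in the same way as leg 1 form a cut $S$. Contract those legs first. The term becomes the inner product of $(T_\circ^{(S)})^\top T_\circ^{(S)}$ with a rearrangement of its own entries. It is at most $\|T_\circ^{(S)}\|_{op}^2\le4K/b$, which proves (6).

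Let $m=a/b$ and place $m$ independent samples side by side:
$$N=m^{-1/2}\,[M(\omega^1),\dots,M(\omega^m)].$$
We have $\mathbb EMM^\top=T_\circ^{(\{1\})}(T_\circ^{(\{1\})})^\top$. With $K_1=4\cdot3^kK$, (5) and (6) give
$$\mathbb E\,\mathrm{tr}(NN^\top)^2\le\frac{3^{k-1}4K}{mb}+\frac{4K}a\le\frac{K_1}a .$$
Set $\gamma=1/320$ and $\theta^2=\gamma a/K_1$, and define
$$U=\exp\left(\theta\begin{pmatrix}0&N\\-N^\top&0\end{pmatrix}\right).$$
This is an orthogonal map on $W_{j_1}\oplus W_{j_2}^{\oplus m}$, a space of dimension at most $2a$. Its upper right block $U_{12}$ is obtained by applying the sine to the singular values of $\theta N$. Since $|x-\sin x|\le x^2$,
$$\mathbb E\|N-U_{12}/\theta\|^2\le\theta^2K_1/a=\gamma. \tag{7}$$

**Step 4: span the slices by products.** Apply Lemma A.1 to this law with $\xi=\gamma^2/(2K_1)$. It uses $t\le(2^k\mathcal N\ell)^{O(1)}$ independent copies of $U$. Split the upper right block of each column of $\mathcal B_t$ into its $m$ blocks in $W_{j_1}\otimes W_{j_2}$. List all these blocks along a label leg to obtain a terminal array $F_\circ$, with $\|F_\circ\|^2\le2a$. We view $F_\circ$ as a linear map from label vectors to matrices.

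Take a fresh $U$, let $z$ be the vector from Lemma A.1, and put $z_i=\sqrt m\,\theta^{-1}z\otimes e_i$. By (7) and $2a\xi/\theta^2=\gamma$,
$$\mathbb E\,\frac1m\sum_i\|M(\omega^i)-F_\circ z_i\|^2\le4\gamma,\qquad |z_i|\le H:=\frac{36a\sqrt m}{\theta\xi^2}.$$
Put $\mu=\sqrt\gamma/H$ and
$$\Phi(M)=\min_y\big(\|M-F_\circ y\|^2+\mu^2|y|^2\big).$$
Then $\mathbb E\,\Phi(M(\omega))\le5\gamma$ for a fresh $\omega$.

The function $\Phi$ is a quadratic form, and the tensor product of the sign vectors has identity second moment. So $\mathbb E_\omega\Phi(M(\omega))$ is the sum of $\Phi$ over all slices of $T_\circ$ in legs 1 and 2. View $T_\circ$ as the matrix with these slices as columns, and put
$$G_\circ=(F_\circ^\top F_\circ+\mu^2)^{-1}F_\circ^\top T_\circ .$$
Its columns are the minimizers in the definition of $\Phi$, so $\mathbb E\|T_\circ-F_\circ G_\circ\|^2\le5\gamma=1/64$. By Markov's inequality, $\|T_\circ-F_\circ G_\circ\|\le1/4$ with probability at least $3/4$. Together with Step 2, this proves property 3.

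The array $G_\circ$ has legs $3,\dots,p$ and a label leg of dimension $4^tmL$, so its weight is smaller than that of $T$. Finally, $\|F_S\|,\|G_S\|\le\sqrt d$ and $\|G_\circ\|\le1/\mu\le2^{O(\ell)}$. This proves property 1. ∎

### B.3 The reference decomposition

Choose $B=2^{O(\ell)}$ to exceed both $k+2^{k+1}\mathcal N\ell^4$ and the norm bound in Lemma B.1. Keep a list of arrays for each type. To *store* an array, divide it by $B^2$ and add it to the list for its type. Begin by storing $T_1,\dots,T_k$.

Process the non-terminal types in order of decreasing weight, skipping empty lists. For each type, concatenate its list along the label leg to form one array, its *stack*. Apply $\ell^4$ rounds of Lemma B.1 to the stack. After each round, store all factors and continue with $2E$. At the end, form the stacks of the terminal types too.

There are at most $\mathcal N\ell^4$ rounds. At most $B$ arrays are stored, each of norm at most $1/B$, so every stack has norm at most one. By property 2 and the choice of $K$, we have $\dim W_{j-1}\le2^{j-2}$ throughout. This proves (4). From now on, consider the event that $\|E\|\le 1/2$ in every round.

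Let $Y$ be a frame on the final spaces, and put $\mathrm{def}(A)=\|Y\cdot A-A\|$. Contraction commutes with frames, so
$$\mathrm{def}(FG)\le\|G\|\,\mathrm{def}(F)+\|F\|\,\mathrm{def}(G).$$
Let $\delta_w$ be the largest defect of a stack that is terminal or has weight at most $w$. A processed stack equals a sum of at most $B$ products $FG$, with coefficients at most one, plus a remainder of norm at most $2^{-\ell^4}$. Hence
$$\delta_w\le2B^4\delta_{w-1}+2^{1-\ell^4}.$$
Iterating up to $w=kJ\le\ell^2$ gives
$$\max_j\|Y_J\cdot T_j-T_j\|\le2^{O(\ell^3)}\big(\delta_0+2^{-\ell^4}\big). \tag{8}$$

### B.4 Reproducing the decomposition

The reference decomposition is used only in the analysis. One *trial* of the algorithm makes two runs that imitate it, one from $(T_j)$ and one from $(T_j')$. The trial draws the random signs, and the reference uses those same signs. Each operation is computed to absolute precision $\eta=2^{-\ell^8}$.

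To each run we attach a frame $g$, unknown to the algorithm. On $W_J$ it equals $I$ for the first run and $O$ for the second. If a run computes $\hat A$ in place of the reference array $A$, its *error* is $\|g^{-1}\cdot\hat A-A\|$. The initial errors are at most $\eta$.

Consider a round whose input error is at most $\delta$, where $\eta\le\delta\le2^{-\ell^2}$. Each guess below is uniformly random. We describe what happens when the guesses are correct.

*Step 1.* Guess the reference sequence of cuts, using $O(kd)$ bits, and clip in that order. Clipping is the Euclidean projection onto an operator norm ball. It is therefore 1-Lipschitz and commutes with frames. The errors of $T_\circ$ and the $T_S$ are $O(d^2\delta)$.

*Step 2.* Guess the ranks $r_S$, and compute the top $r_S$ left singular vectors $\hat F_S$. The reference matrix $T_S^{(S)}(T_S^{(S)})^\top$ has an eigenvalue gap of at least $s^2/(d+1)$ at this index. By (F2), there is an orthogonal $\Omega$ with
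$$\|(g^{-1}\cdot\hat F_S)\Omega-F_S\|\le2^{O(\ell)}\delta,$$
where $g$ acts on the old legs. Extend $g$ by $\Omega$ on the new summand. This does not change the errors of earlier arrays. Both $\hat F_S$ and $\hat G_S=\hat F_S^\top\hat T_S^{(S)}$ now have error $2^{O(\ell)}\delta$.

*Steps 3 and 4.* Guess $t$ and draw the $tm$ tuples of signs. Use the label vectors as they are. For every other sign vector, guess its image under $g$ to
$$\beta=\ell^8+O(\ell^2+\log L)$$
binary digits per coordinate. These vectors have dimension at most $b$. The number of coordinates guessed is thus at most
$$t\,m\,k\,b=t\,k\,a\le2tkd. \tag{9}$$
This count is the reason the exponent is linear in $d$.

Let $\Delta=g^{-1}\cdot\hat T_\circ-T_\circ$. The computed version of $M(\omega)$ has error at most $\|\Delta(\omega)\|+O(\eta)$. The signs are independent of $\Delta$, so $\mathbb E\|\Delta(\omega)\|^2=\|\Delta\|^2$. With probability at least $7/8$, all $tm$ tuples satisfy $\|\Delta(\omega)\|^2\le8tm\|\Delta\|^2$.

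The remaining operations commute with frames and have Lipschitz constants $2^{O(\ell)}$, whatever the label dimension:

- The exponential is 1-Lipschitz on skew-symmetric matrices.
- The error of a product of at most $2t$ orthogonal matrices is at most the sum of their errors.
- Because of the factor $2^{-t}$, the error of $F_\circ$ is at most the root mean square error of these products.
- The resolvent identity bounds the Lipschitz constant of $G_\circ$ by a polynomial in $a$ and $1/\mu$.

So all factors, and $2E$, have error $2^{O(\ell)}\delta$.

Given the past and correct guesses, the two events of probability $7/8$ and the event $\|E\|\le1/2$ hold together with probability at least $1/2$. Any array depends on a chain of at most $kJ$ processed types, each with $\ell^4$ rounds. Induction therefore bounds all errors by
$$2^{O(\ell^7)}\eta. \tag{10}$$
For large $C_0$, this stays below $2^{-\ell^2}$, as required.

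Label dimensions grow by a factor of at most $2d\cdot4^tB$ per processed type along a chain. Thus $\log L$ and $\beta$ are at most $(2^k\mathcal N\ell)^{O(1)}$. By (9), the whole trial guesses at most $d\,(2^k\mathcal N\ell)^{O(1)}$ bits. It takes time $\exp((2^k\mathcal N\ell)^{O(1)})$. We abandon any trial that exceeds these size or time bounds.

### B.5 Solving the terminal problem

Add a line $\mathbb Re_*$ to $\bigoplus_jW_j$, and let frames act trivially on it. The total dimension is $O(d)$. A label slice of a terminal stack is a scalar, a vector or a matrix. Discard the scalars, replace each vector $v$ by $ve_*^\top$, and regard all slices as matrices on the total space. Add their transposes.

The two runs now give a list $(M_\nu,M_\nu')$ as in Lemma A.2. Let $g$ and $g'$ be their frames. By (10), $e(g'g^{-1})\le2^{O(\ell^7)}\eta$. With probability $2^{-O(\ell^2)}$, Lemma A.2 returns a block-diagonal orthogonal $Z$ with $e(Z)\le2^{O(\ell^7)}\eta$. Replace $Z$ by $-Z$ if necessary, so that it fixes $e_*$.

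By (10), the frame $Y=g'^{-1}Zg$ has $\delta_0\le2^{O(\ell^7)-\ell^8}$. Also $Y_J=O^\top Z_J$. For large $C_0$, (8) gives
$$\|Z_J\cdot T_j-T_j'\|\le\|Y_J\cdot T_j-T_j\|+\eta\le\epsilon/2\qquad\text{for all }j.$$

A trial therefore succeeds with probability at least $\exp(-d(2^k\mathcal N\ell)^{O(1)})$. Repeat it a number of times equal to the reciprocal of this bound. Evaluate the error of each candidate directly, and return the best one. ∎

## C Proofs of Theorems 4.2 and 4.3

Implied constants in this section may depend on $R$ and $c$.

**Proof of Theorem 4.2.** Let $k$ be the least positive even integer with $2(\sqrt2R)^k/\sqrt{k!}\le d^{-c}/2$. Then $k=\Theta(\log d/\log\log d)$, and so
$$2^k\tbinom{k+J}k\le\big(2e(k+J)/k\big)^k=d^{o(1)}.$$
We will apply Theorem 4.1 with $\epsilon=d^{-C_3k}$ for a large constant $C_3$. Then $\ell=O(\log^2d)$ and $\Gamma=d^{o(1)}$.

Take an admissible $h$ with $\mathrm{MMD}(hP,Q)\le2\exp(-(\log d)^C)$. Apply Lemma A.3(b) with $t=\lceil(\log d)^{17}\rceil$. For large $C$, the moments of $hP$ and $Q$ up to order $k$ differ by at most $\eta_0=\exp(-(\log d)^{17})$. For large $d$, we have $d^{O(k)}\eta_0\le2^{-\ell^8}$.

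*Orthogonal class.* Divide the moment tensors by $R^k$ and apply Theorem 4.1. Lemma A.3(a) gives the result.

*Affine class.* For a distribution $P$ with nonsingular covariance, let
$$w_P(x)=\mathrm{Cov}(P)^{-1/2}(x-\mathbb E_Px).$$
The moment bound and (A2) give $\mathrm{Cov}(hP)\succeq d^{-c}I/2$. So $h$ is invertible and $w_P$ is defined. Moreover $w_{hP}\circ h=O\circ w_P$ for an orthogonal $O$.

The maps $w_{hP}$, $w_Q$ and $w_Q^{-1}$ have coefficients of size $d^{O(1)}$. The inverse square root is $d^{O(1)}$-Lipschitz on matrices $\succeq d^{-c}I/2$, so the coefficients of $w_{hP}$ and $w_Q$ differ by $d^{O(1)}\eta_0$. Hence the moments of $Ow_PP$ and $w_QQ$ up to order $k$ have norm $d^{O(k)}$ and differ by $d^{O(k)}\eta_0$.

Rescale the moments of $w_PP$ and $w_QQ$ by a common factor $d^{-O(k)}$, and apply Theorem 4.1 to obtain $Z$. Return
$$\hat h=w_Q^{-1}\circ Z\circ w_P.$$
The moments of $\hat hP$ and $Q$ differ by $d^{O(k)}\epsilon$. For large $C_3$, the right side of Lemma A.3(a) is at most $d^{-c}$.

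Computing the whitened moments to the required precision costs $d^{O(k)}$ times a polynomial in the input length. Repeating the tensor algorithm $O(\log(2/\alpha))$ times and keeping the best result gives the stated probability. If whitening is impossible or no candidate is produced, return the identity. ∎

**Proof of Theorem 4.3.** By McDiarmid's inequality, with probability at least $1-\delta$, the mean of $n$ i.i.d. Hilbert space vectors of norm at most $A$ is within
$$A\big(1+\sqrt{2\log(1/\delta)}\big)/\sqrt n \tag{11}$$
of its expectation.

Condition on $\hat h$ and apply (11) to the kernel embeddings of the second halves. With probability at least $1-\alpha/3$, the test statistic is within $\varepsilon/8$ of $\mathrm{MMD}(\hat hP,Q)$. This proves (b).

For (a), suppose $hP=Q$, and let $\hat P,\hat Q$ be the empirical distributions of the first halves. Both $h\hat P$ and $\hat Q$ are empirical distributions of $Q$. Put $\eta_1=\exp(-(\log d)^{C(R,c+1)})$. For large $C'$, (11) shows that with probability at least $1-\alpha/3$, their kernel embeddings and their moments up to order $k$ are within $\eta_1/2$ of those of $Q$. The hypotheses of Theorem 4.2 then hold with $c+1$.

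Run that algorithm with failure probability $\alpha/3$. When it succeeds, the right side of Lemma A.3(a) for $(\hat h\hat P,\hat Q)$ is at most $d^{-c-1}$. The preceding proof also shows that $\hat h\circ h^{-1}$ has coefficients of size $d^{O(1)}$. Replacing empirical moments by population moments therefore changes this bound by at most $d^{O(k)}\eta_1$. For large $d$ we get $\mathrm{MMD}(\hat hP,Q)\le\varepsilon/4$, and the test accepts. ∎

## D Proof of Theorem 4.4

By sparsification [19] and the standard linear-size reduction from 3-SAT, randomized ETH excludes time $2^{o(N)}$ for Max-Cut on $N$ vertices. We encode a graph with $N=q^2$ vertices in dimension $d=16q+3$. Below, "poly" means $q^{O(1)}$.

*A quartic on the orthogonal group.* Index the vertices by $[q]^2$. For an orthogonal $2q\times2q$ matrix $U$, put $u_{(i,j)}=qU_{ij}$ and
$$\pi(U)=\frac14\sum_{\text{edges }vw}(u_v-u_w)^2-\lambda\sum_v(u_v^2-1)^2.$$
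A $q\times q$ matrix with entries $\pm1/q$ is a contraction, so it is a corner of some such $U$. Hence $\max\pi$ is at least the maximum cut. Conversely, $|u_v-\mathrm{sign}\,u_v|\le|u_v^2-1|$, and the first sum is poly-Lipschitz on $|u_v|\le q$. So for a large $\lambda=\mathrm{poly}$, $\max\pi$ exceeds the maximum cut by at most $1/10$.

All terms of $\pi$ have even degree, and $\|U\|^2=2q$. We may therefore write
$$\pi(U)=\sum_{\mathbf i,\mathbf j}\pi_{\mathbf{ij}}\prod_{t=1}^4U_{i_tj_t},\qquad|\pi_{\mathbf{ij}}|\le\mathrm{poly}.$$

*Two densities.* Use coordinates $x^t,z^t\in\mathbb R^{2q}$ for $1\le t\le4$, and $w_2,w_3,w_4\in\mathbb R$. Call each $x^t$ a block, and call each remaining scalar coordinate a block. Define:

- $f_1$, the sum of all $z$ and $w$ coordinates;
- $f_2$, a traceless diagonal quadratic form whose coefficients have size at most $d$, are constant on blocks, and differ by at least one between blocks;
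- $f_3=\sum_{t=2}^4w_t\langle x^1,x^t\rangle$;
- $f_8=\prod_t\langle x^t,z^t\rangle$ and $g_8=\sum\pi_{\mathbf{ij}}\prod_tx^t_{i_t}z^t_{j_t}$.

Each is a homogeneous harmonic polynomial. With respect to the uniform probability measure on the unit sphere, let $P$ and $Q$ have densities
$$1+\kappa(f_1+f_2+f_3+\beta f_8),\qquad1+\kappa(f_1+f_2+f_3+\beta g_8).$$
Here $0<\beta\le1$, and $\kappa=1/\mathrm{poly}$ keeps both densities in $[1/2,3/2]$.

Let $\|f\|_{\mathcal K}$ be the norm of the kernel embedding of the signed measure with density $f$. By the Funk–Hecke formula, harmonics of different degrees are orthogonal in this norm. In degree $j$ we have $\|f\|_{\mathcal K}^2=\lambda_j\|f\|_{L^2}^2$, where
$$e^{-1}\big/\big(d(d+2)\cdots(d+2j-2)\big)\le\lambda_j\le1.$$
The lower bound comes from the term $e^{-1}\langle x,y\rangle^j/j!$ of the kernel. Writing $(O\cdot f)(x)=f(O^\top x)$, we obtain
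$$\kappa^{-2}\mathrm{MMD}^2(OP,Q)=\delta(O)^2+\beta^2\|O\cdot f_8-g_8\|_{\mathcal K}^2,\qquad\delta(O)^2=\sum_{j\le3}\|O\cdot f_j-f_j\|_{\mathcal K}^2. \tag{12}$$

*The minimum.* Let $O_U$ act by $U$ on every $x^t$ and fix the other coordinates. Then $\delta(O_U)=0$. Multilinear monomials of degree eight are orthogonal with equal norms, so
$$\langle O_U\cdot f_8,g_8\rangle_{\mathcal K}=c_d\,\pi(U),\qquad c_d\ge1/\mathrm{poly}.$$

Every orthogonal $O$ is within $\mathrm{poly}\cdot\delta(O)$ of some $O_U$. Indeed, the $f_2$ term bounds the entries of $O$ outside the diagonal blocks. Taking polar factors of the blocks gives a nearby block-diagonal orthogonal matrix. The $f_1$ term then bounds the distance of its scalar blocks from $1$. Finally, the $f_3$ term bounds $\|U_1U_t^\top-I\|$ for its four large blocks $U_t$.

The function $O\mapsto\|O\cdot f_8-g_8\|^2_{\mathcal K}$ is poly-Lipschitz. For $A=\mathrm{poly}$ we have $\delta^2-\beta^2A\delta\ge-\beta^4A^2/4$. So (12) gives
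$$\Big|(\kappa\beta)^{-2}\min_O\mathrm{MMD}^2(OP,Q)-\big(\|f_8\|_{\mathcal K}^2+\|g_8\|_{\mathcal K}^2-2c_d\max\pi\big)\Big|\le\beta^2\,\mathrm{poly}.$$
Choose $\beta=1/\mathrm{poly}$ to make the right side at most $c_d/10$. The two norms and $c_d$ can be computed from the power series of the kernel. Thus an estimate of the minimal MMD within $2d^{-c}$ determines the maximum cut, for a large absolute constant $c$.

Finally, draw $d^{O(1)}$ points from each density by rejection sampling, and round them to rational points of the unit ball. Orthogonal maps preserve the MMD. Passing to these empirical distributions therefore changes the minimum by at most $\mathrm{MMD}(P,\hat P)+\mathrm{MMD}(Q,\hat Q)$. By (11), this is at most $d^{-c}$ with high probability. An algorithm of time $2^{o(d^2)}$ would solve Max-Cut in time $2^{o(N)}$. ∎
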